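\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{multirow}
\usepackage{float}

\newcommand{\MC}{\operatorname{MC}}
\newcommand{\SC}{\operatorname{SC}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Anc}{\operatorname{Anc}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Mechanism Design for Bridge Location across Multiple Rivers with Restricted Sites}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Bridge Location across Multiple Rivers with Restricted Sites}
\institute{}
\maketitle

\begin{abstract}
We consider bridge location when $r$ rivers separate a row of $r+1$ regions, each a copy of the same metric space. One bridge is built on each river, at one of its admissible sites, and the traversal cost may depend on the site. Each of $n$ agents privately knows her region, her location, and the set of prelocated facilities that she needs, and may misreport all three. Her cost is the length of the longest trip to one of these facilities (the max-variant).

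For the social cost, we prove that the best approximation ratio of randomized strategyproof mechanisms, in the worst case over all such networks and all $n$, is exactly $2r+1$. A random serial dictatorship attains this ratio, and it is also an $O(\log n)$-approximation for any number of rivers. The matching lower bound applies to every mechanism that is strategyproof in expectation, and it holds in the Euclidean plane with zero traversal costs and one destination per agent. Even for parallel lines with two sites per river, we obtain lower bounds of $2r-1$ and, when $r$ may grow with $n$, of $\Omega(\log n/\log\log n)$. For the maximum cost, the best worst-case ratio is $\Theta(r)$, with or without randomization.
\keywords{Bridge location \and mechanism design \and optional preferences \and randomized mechanisms \and approximation ratio}
\end{abstract}

\section{Introduction}

A planner who builds public infrastructure needs to know where people live and where they want to go. She usually has to ask them, and they will shape their answers to obtain a more convenient outcome. Approximate mechanism design without money~\cite{PT} measures how much efficiency the planner must give up to make truthful answers optimal. A recent line of work applies this approach to the connections between places. The facilities already exist, and the decision is where to build a bridge that gives access to them.

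For one river between two parallel lines, the results are encouraging. Qin et al.~\cite{Qin24} showed that the social cost can be minimized exactly by a strategyproof mechanism. Geng et al.~\cite{Geng} showed that this remains true under the max-variant and sum-variant costs when each agent also has a private preference over the two facilities. They left randomized mechanisms and most settings with positive traversal costs for future work. In these models there is a single bridge, which can be built anywhere and is free to cross. A transport network, however, has several crossings, the terrain permits only some sites, and the value of one bridge depends on where the next one stands.

In this paper, we determine the price of strategyproofness when these three features are present. The regions form a row, as in a river delta or a chain of islands, and their common geometry is an arbitrary metric space. With $r$ rivers, the optimal worst-case ratio for the social cost under the max-variant is exactly $2r+1$. In particular, no mechanism has a constant ratio for all networks. This impossibility already appears on parallel lines with two admissible sites per river.

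The following situation explains the loss. A few travellers cross all the rivers, and somewhere on the way they must move from the north of the territory to the south. They barely care where they do so. Each river is also crossed by a large group of local commuters in the south. A bridge in the north is then slightly better for the travellers and very costly for the commuters. We show that a strategyproof mechanism must give the travellers a roughly proportional chance of getting their way, and that it must do so on all the rivers in the same instance. Each river then adds about twice the optimal cost.

\subsection{Related Work}

Procaccia and Tennenholtz~\cite{PT} initiated the study of approximation ratios for strategyproof facility location. Lu et al.~\cite{Lu} treated two facilities in general metric spaces, and we use their observation that identical agents cannot gain from a joint misreport. Random serial dictatorship is a classical rule for assignment problems~\cite{AS}.

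\par\vspace{1pt}\noindent\textbf{Facility Location Games with Prelocated Facilities.}
Chan and Wang~\cite{CW} added a shortcut to a line containing a facility, and Chan et al.~\cite{Chan25} reconnected an interval that is cut by an obstacle. In the bridge models of~\cite{Qin24} and~\cite{Qin26}, an agent uses the opposite facility and the nearest facility, respectively. The closest work to ours, and our starting point, is that of Geng et al.~\cite{Geng}, whose optional preferences cover both cases. All of these bridge models have two regions.

\par\vspace{1pt}\noindent\textbf{Facility Location Games with Optional Preferences or Candidate Locations.}
Optional preferences go back to Serafino and Ventre~\cite{SV}, and the max-variant and min-variant to Chen et al.~\cite{Chen}. For one facility with candidate locations, Feldman et al.~\cite{FFG} proved that the optimal randomized ratio on the line is $2$, and that random dictatorship has ratio $3$ in every metric space. Our upper bound for $r=1$ is essentially the latter result. Two facilities with candidate locations are studied in~\cite{KVZ,KV}. There, every distance is measured from an agent to a facility. Our costs also contain the distances between the chosen sites.

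\par\vspace{1pt}\noindent\textbf{Randomized Social Choice.}
Hylland's theorem~\cite{Hylland,DPS} says that strategyproofness and unanimity force a random dictatorship when cardinal preferences are unrestricted. It directly gives our lower bound for $r=1$. It does not apply to placements of several bridges, since an agent is indifferent to bridges outside her route and cannot rank the others arbitrarily. Two steps of our argument adapt other classical ideas. Combining two envelope formulas~\cite{Myerson} into a differential equation is in the spirit of Hagerty and Rogerson's work on bilateral trade~\cite{HR}. Deriving subadditive coalitional power from a Condorcet cycle follows Barber\`a and Sonnenschein~\cite{BS}.

\subsection{Our Contributions}

Table~\ref{tab} lists our bounds. The upper bounds hold on every network under the max-variant. Each lower bound is proved on a specific family of networks with at most three sites per river, and it uses the agents' ability to misreport their regions. It involves only agents with one destination, so it applies equally to the sum-variant and min-variant of~\cite{Geng}. Our bounds concern the worst case over networks, and they do not improve the ratios of~\cite{Geng} on the particular network studied there.

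\begin{table}[H]
\caption{Bounds for $r$ rivers and $n$ agents. Lower bounds that depend only on $r$ are approached arbitrarily closely. The networks on lines have $r\ge2$.}\label{tab}
\centering
\scriptsize
\setlength{\tabcolsep}{3pt}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|}
\hline
Social objective & Mechanisms & Upper bound & Lower bound\\
\hline
\multirow{4}{*}{Social cost} & \multirow{3}{*}{randomized}
 & \multirow{2}{*}{$2r+1$ (Theorem~\ref{thm:ub})} & $2r+1$, plane (Theorem~\ref{thm:lb})\\
 & & & $2r-1$, lines (Theorem~\ref{thm:lb})\\
\cline{3-4}
 & & $O(\log n)$ (Theorem~\ref{thm:ub}) & $\Omega(\log n/\log\log n)$, lines (Theorem~\ref{thm:lb})\\
\cline{2-4}
 & deterministic & $32n+1$ (Theorem~\ref{thm:det}) & $\lfloor n/r\rfloor-1$, lines (Theorem~\ref{thm:det})\\
\hline
Maximum cost & both & $4r+1$ (Theorem~\ref{thm:mcub}) & $(r+1)/2$, plane (Theorem~\ref{thm:mclb})\\
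\hline
\end{tabular}
\end{table}

\section{Preliminaries}

A \emph{network} consists of regions $L_0,\ldots,L_r$, each a copy of a metric space $(X,d)$, and finitely many prelocated facilities, each a point of some region. River $j\in\{1,\ldots,r\}$ separates $L_{j-1}$ from $L_j$. It has a nonempty set $\Sigma_j\subseteq X$ of \emph{sites} and a traversal cost $\tau_j:\Sigma_j\to[0,\infty)$. A bridge at $s_j\in\Sigma_j$ joins the copies of $s_j$ in the two adjacent regions. A \emph{placement} is a vector $s=(s_1,\ldots,s_r)$ of sites. The network is public.

We assume that minima over placements are attained. This holds if the site sets are finite, or if they are closed subsets of a Euclidean space and the traversal costs are continuous. The network of~\cite{Geng} has $r=1$, $X=\Sigma_1=\R$, $\tau_1=0$, and one facility per region.

\subsection*{Individual costs}

There are $n$ agents. The \emph{type} $\theta=(h,x,P)$ of an agent consists of her region $L_h$, her location $x\in X$, and a nonempty set $P$ of facilities. Her \emph{trip} to a facility at $y$ in $L_g$, with $g>h$, has length
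\[
d(x,s_{h+1})+\sum_{j=h+1}^{g-1}d(s_j,s_{j+1})+d(s_g,y)+\sum_{j=h+1}^{g}\tau_j(s_j).
\]
We call the distance terms the \emph{links} of the trip. The case $g<h$ is symmetric, and for $g=h$ the length is $d(x,y)$. Under the max-variant, her cost $C_\theta(s)$ is the largest length of a trip to a facility in $P$. We write $C_i(s)$ for the cost of agent $i$. Her \emph{span} is the interval of rivers crossed by at least one of her trips.

If $|P|=1$, the max-variant, sum-variant, and min-variant coincide. We describe such a type by the two endpoints of its trip, at least one of which must be a facility.

\subsection*{Social objectives}

The social cost is $\SC(s)=\sum_iC_i(s)$ and the maximum cost is $\MC(s)=\max_iC_i(s)$. Their minima are $\OPT_{\SC}$ and $\OPT_{\MC}$. For a given network and a given $n$, a mechanism maps the reported types to a distribution over placements. It has approximation ratio at most $\gamma$ if, on every instance, the expected objective value is at most $\gamma$ times the optimum.

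A mechanism is \emph{strategyproof} if, whatever the others report, no agent can lower her expected cost by reporting another type. It is \emph{universally strategyproof} if it is a distribution over deterministic strategyproof mechanisms.

\begin{remark}
In~\cite{Geng}, an agent must report a location in her own region. Here she may also misreport the region. Our upper bounds therefore hold under either convention, whereas our lower bounds use this freedom.
\end{remark}

In the networks used for lower bounds, traversal costs are zero and every region has a facility at every site. An agent \emph{pins} $\sigma\in\Sigma_j$ if she reports the trip from $\sigma$ in $L_{j-1}$ to $\sigma$ in $L_j$. This type has cost $2d(s_j,\sigma)$. Two pins \emph{conflict} if they name different sites of one river. An agent is \emph{idle} if she reports that she is located at the only facility she needs.

\begin{lemma}\label{lem:basic}
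Consider a strategyproof mechanism with a finite ratio for one of the two objectives.
\begin{enumerate}
\item[(a)] Agents who have the same true type cannot lower their expected cost by any joint misreport.
\item[(b)] If every agent is idle or pins a site, and no two pins conflict, then every pinned site is chosen with probability $1$.
\end{enumerate}
\end{lemma}
\textbf{The proofs of all lemmas and theorems appear in Appendix A.}

\section{Social Cost}

We first give a mechanism with ratio $2r+1$, then show that this ratio is optimal, and finally turn to deterministic mechanisms.

\subsection{Upper Bounds}

The agents take turns, and each one completes the bridges in her span. A river is \emph{free} until its bridge has been fixed. At the turn of agent $a$, with report $(h,x,P)$, we split the free rivers of her span on each side of $L_h$ into maximal intervals. These are the \emph{runs} owned by $a$.

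A run $I=[l,m]$ with $l>h$ has two \emph{ends}. Its near end is $x$ if $l=h+1$, and the bridge $s_{l-1}$ otherwise. Its far end is the bridge $s_{m+1}$ if $m+1$ is in her span. Otherwise it is a designated facility of $P$ in $L_m$, which is then her farthest destination region on this side. Runs on the other side are treated symmetrically.

\par\smallskip
\noindent\textbf{Mechanism 1.} Order the agents uniformly at random. At each turn, process the agent's runs on each side from the farthest to the nearest. For each run, choose its sites so as to minimize the longest remaining trip from its near end to one of her facilities beyond its first river. After the last turn, give each free river a default site.
\par\smallskip

An agent adapts to the bridges that are already fixed, so one poor choice can cause further poor choices. To track this, call a run $I'$ a \emph{parent} of $I$ if an end of $I$ is a bridge of $I'$. Let $\Anc(I)$ consist of $I$, its parents, their parents, and so on. Let $\mathcal R_i$ be the union of the sets $\Anc(I)$ over all runs $I$ that meet the span of agent $i$.

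\begin{lemma}\label{lem:runs}
Fix a placement $s^*$ and let $c_a=C_a(s^*)$. There are numbers $w_{a,j}\ge0$, independent of the order, with $\sum_jw_{a,j}\le8c_a$, for which the following holds. For a run $I$ owned by $a$, let $w(I)=\min\{c_a,\sum_{j\in I}w_{a,j}\}$, and extend $w$ additively to sets of runs. Then, for every order and the resulting placement $s$:
\begin{enumerate}
\item[(a)] $\Anc(I)$ consists of consecutive runs with distinct owners, whose turns become strictly earlier as one moves away from $I$ in either direction;
\item[(b)] $2d(s_j,s_j^*)+\tau_j(s_j)\le2w(\Anc(I))$ for every run $I$ and every $j\in I$;
\item[(c)] $C_i(s)\le c_i+4w(\mathcal R_i)$ for every agent $i$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:ub}
On every network, under the max-variant, Mechanism 1 is universally strategyproof and has approximation ratio at most $\min\{2r+1,\,1+64H_n\}$ for the social cost, where $H_n=\sum_{t=1}^n1/t$.
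\end{theorem}

\subsection{Lower Bounds}\label{sec:lb}

Let $0<\delta\le1$, $0<\alpha\le1/(10(r+1))$, and $\beta=(1+\delta)\alpha$. Define
\[
A_j=-j\alpha,\qquad B_j=1-j\beta\qquad(1\le j\le r+1).
\]
The \emph{line network} has $X=\R$, $\Sigma_j=\{A_j,B_j\}$, and zero traversal costs. Every region has facilities at all sites and at the points $A_j+\beta\pm\alpha/2$ and $B_j-\alpha/2$ for $1\le j\le r$. The \emph{plane network} embeds this network in the first axis of the Euclidean plane and gives river $1$ the third site $Z=(0,10)$. Every region receives two more facilities, at $Z$ and at the circumcenter of $A_1,B_1,Z$.

We first show that on a river with three sites, every group has proportional power.

\begin{lemma}\label{lem:three}
Consider an anonymous strategyproof mechanism with a finite ratio for one of the two objectives, on a network in the Euclidean plane with zero traversal costs. Suppose that $\Sigma_j$ consists of three non-collinear points, and that every region has facilities at all sites and at the circumcenter of $\Sigma_j$. Let $\emptyset\ne S\subsetneq E$ be sets of agents. Suppose that the agents outside $E$ are idle or pin sites of other rivers, without conflicts.
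\begin{enumerate}
\item[(a)] If $S$ and $E\setminus S$ report two types with span $\{j\}$ and unique best sites $\sigma\ne\sigma'$, then $s_j=\sigma$ with probability $|S|/|E|$, and $s_j=\sigma'$ otherwise.
\item[(b)] If $S$ pins $\sigma$, the minimum of $\Pr[s_j=\sigma]$ over all reports of $E\setminus S$ is $|S|/|E|$.
\end{enumerate}
\end{lemma}

For the next two lemmas, fix a strategyproof mechanism with a finite ratio on the line network, or an anonymous one on the plane network. Fix $k\le r$ and a set $E$ of agents whose size is a multiple of $r$. Each agent outside $E$ makes a fixed report: she is idle or pins some $B_j$ with $j>k$. A \emph{block} is a nonempty subset $S\subseteq E$ whose size is a multiple of $r$, and $\bar S=E\setminus S$.

For $j\le k$, define the \emph{power} $\pi(S,A_j)$ as the infimum of $\Pr[s_j=A_j]$ over all reports of $\bar S$, when $S$ pins $A_j$. Define $\pi(S,B_j)$ in the same way. For every block $S\ne E$,
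\begin{equation}\label{eq:comp}
\pi(S,A_j)+\pi(\bar S,B_j)=1.
\end{equation}
On a river with two sites, this holds because, by Lemma~\ref{lem:basic}(a), both infima are attained when $S$ pins $A_j$ and $\bar S$ pins $B_j$. On the river with three sites, it follows from Lemma~\ref{lem:three}(b).

The main difficulty is to pass from agents who cross one river to agents who cross many. A mechanism might ignore a long-distance traveller, and deter her from pinning a site by placing her other bridges in a zigzag. The next lemma rules this out.

A \emph{pencil} is a family of types $(\theta_v)_{|v|\le\eta}$, with $\eta>0$ and a common span $J\subseteq\{1,\ldots,k\}$, whose costs have the form
\[
C_{\theta_v}(s)=T(s)-v\,\chi(s)+\mathrm{const}(v),\qquad \chi(s)=\ind[s_j=\sigma].
\]
Here $j\in J$ is a river with two sites and $\sigma\in\Sigma_j$. The function $T\ge0$ depends only on the sites in $J$ and vanishes at exactly two placements $s^+,s^-$ of $J$. These satisfy $\chi(s^+)=1$ and $\chi(s^-)=0$, and neither uses $Z$.

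\begin{lemma}\label{lem:pencil}
For every pencil and every block $S\ne E$:
\begin{enumerate}
\item[(a)] $\pi(S,s_l^+)=\pi(S,\sigma)$ for every river $l\in J$ with $s_l^+\ne s_l^-$;
\item[(b)] if $S$ reports $\theta_a$ with $0<a<\eta$, then $\Pr[s_j=\sigma]\ge\frac{\eta}{\eta+a}\,\pi(S,\sigma)$, whatever $\bar S$ reports.
\end{enumerate}
\end{lemma}

A single river with two sites can be decided by majority, which gives small groups no power. With two consecutive rivers, however, trips can form a Condorcet cycle. This leads to part (b) of the following lemma.

\begin{lemma}\label{lem:power}
\begin{enumerate}
\item[(a)] For every block $S$, the powers $\pi_A(S)=\pi(S,A_j)$ and $\pi_B(S)=\pi(S,B_j)$ do not depend on $j\le k$.
\item[(b)] On the line network with $k\ge2$, any two disjoint blocks satisfy $\pi_A(S_1\cup S_2)\le\pi_A(S_1)+\pi_A(S_2)$.
\end{enumerate}
\end{lemma}

We apply these lemmas once for each $k$, to a nested sequence of sets $E$. For each river, this gives a report with which the travellers have nearly proportional power on that river. We then show that their true report has nearly the same power on all these rivers.

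\begin{theorem}\label{thm:lb}
The following bounds hold for the social cost and for all randomized strategyproof mechanisms, even if every agent has one destination. Let $\varepsilon>0$.
\begin{enumerate}
\item[(a)] For every $r\ge1$, there are $\alpha,\delta$ such that the approximation ratio on the plane network is at least $2r+1-\varepsilon$ for all large $n$.
\item[(b)] For every $r\ge2$, there are $\alpha,\delta$ such that the approximation ratio on the line network is at least $2r-1-\varepsilon$ for all large $n$.
\item[(c)] For every large $n$, there are $r,\alpha,\delta$ such that the approximation ratio on the line network is $\Omega(\log n/\log\log n)$.
\end{enumerate}
\end{theorem}

By Theorems~\ref{thm:ub} and~\ref{thm:lb}(a), the best ratio that can be guaranteed for all networks with $r$ rivers and all $n$ is exactly $2r+1$.

\subsection{Deterministic Mechanisms}

Without randomization, the ratio is linear in the number of agents already for two rivers between parallel lines.

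\par\smallskip
\noindent\textbf{Mechanism 2.} Run Mechanism 1 with the fixed order $1,\ldots,n$.

\begin{theorem}\label{thm:det}
On every network, under the max-variant, Mechanism 2 is strategyproof and has approximation ratio at most $32n+1$ for the social cost. On the line network with $r\ge2$, every deterministic strategyproof mechanism has ratio at least $\lfloor n/r\rfloor-1$.
\end{theorem}

\section{Maximum Cost}

Proportional power is also harmful for the maximum cost. Large local groups almost always obtain their preferred sites, and a single traveller may have to follow the resulting zigzag.

\begin{theorem}\label{thm:mclb}
For every $r\ge1$, there is a network in the Euclidean plane with $r$ rivers, three sites per river, and zero traversal costs that has the following property. For every $\varepsilon>0$ and all large $n$, every randomized strategyproof mechanism has approximation ratio at least $(r+1)/2-\varepsilon$ for the maximum cost, even if every agent has one destination.
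\end{theorem}

Lemma~\ref{lem:runs}(c) gives an upper bound of the same order.

\begin{theorem}\label{thm:mcub}
On every network, under the max-variant, Mechanism 2 is strategyproof and has approximation ratio at most $4r+1$ for the maximum cost.
\end{theorem}

\section{Conclusion and Future Work}

We studied strategyproof bridge location for a row of regions with a common metric, restricted sites, and site-dependent traversal costs. With fully private types and the max-variant cost, the optimal worst-case randomized ratio is exactly $2r+1$ for the social cost and $\Theta(r)$ for the maximum cost. The social cost bound is attained by a universally strategyproof mechanism, so requiring strategyproofness only in expectation brings no gain in the worst case.

Several questions remain. On parallel lines, the optimal ratio lies between $2r-1$ and $2r+1$, and as a function of $n$ our bounds differ by a factor of $O(\log\log n)$. We do not know whether a constant ratio becomes possible when the planner can verify each agent's region. Our lower bounds cover the sum-variant and the min-variant, but our upper bounds do not, unless each agent has one destination. It would also be interesting to treat straight rivers in the Euclidean plane on which every point is an admissible site.

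\clearpage
\appendix
\section{Appendix}

\subsection*{Proof of Lemma~\ref{lem:basic}.}
\begin{proof}
For (a), follow~\cite{Lu} and change the reports of the group one at a time. Before each change, the agent concerned reports the common true type. By strategyproofness, the change does not lower the expected cost of that type. For (b), the optimum is $0$, so the objective value is $0$ with probability $1$.
\qed
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:runs}.}
\begin{proof}
We first define the weights. Consider an agent $a$ in $L_h$ and the rivers $h+1,\ldots,g$ of her span. The other side is symmetric, and $w_{a,j}=0$ outside her span. For $h<j\le g$, let $\psi_j$ be the largest value of $d(s_j^*,y)$ over her facilities $y$ in $L_j,\ldots,L_g$, and let $\psi_{g+1}=0$. Consider her trip under $s^*$ to the designated facility in $L_g$. Let $w_{a,j}$ be the sum of the two links of this trip at bridge $j$, the cost $\tau_j(s_j^*)$, and $(\psi_j-\psi_{j+1})^+$, where $z^+=\max\{z,0\}$.

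Summed over $j$, the links and traversal costs contribute at most $2c_a$. Since $\psi_{h+1}\le c_a$ and $\psi_{j+1}\le\psi_j+d(s_j^*,s_{j+1}^*)$ for $j<g$, we also have
\[
\sum_j(\psi_j-\psi_{j+1})^+=\psi_{h+1}+\sum_j(\psi_{j+1}-\psi_j)^+\le2c_a.
\]
The two sides together give $\sum_jw_{a,j}\le8c_a$.

We next bound the length of a run $I=[l,m]$ of $a$, with near end $p$ and far end $q$. If $p$ is a bridge, let $p^*$ be the site of $s^*$ on the same river, and otherwise let $p^*=p$. Define $q^*$ likewise. Let $e_p=d(p,p^*)$, $e_q=d(q,q^*)$, and $e_j=d(s_j,s_j^*)$. Let $\lambda$ be the length of the path $p,s_l,\ldots,s_m,q$, including the traversal costs of the rivers in $I$. Let $\lambda^*$ be the corresponding length of $p^*,s_l^*,\ldots,s_m^*,q^*$. We claim that
\begin{equation}\label{eq:run}
\lambda^*\le w(I),\qquad \lambda\le e_p+e_q+w(I).
\end{equation}
The first inequality holds because the starred path is part of the trip used to define the weights.

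For the second, let $\Phi$ be her longest remaining trip from $q$ under $s$, including the traversal of $q$, if $q$ is a bridge. Let $\Phi=0$ otherwise. In both cases $\Phi\ge\psi_{m+1}-e_q$. The value minimized by the mechanism for $I$ is at least $\lambda+\Phi$. It is at most the value obtained by using the sites of $s^*$ on $I$. If the latter value is attained by a facility beyond river $m+1$, then $\lambda\le e_p+\lambda^*+e_q$, which suffices. Otherwise it is attained by a facility $y$ in some $L_j$ with $l\le j\le m$. Then $\lambda+\Phi\le e_p+\ell$, where $\ell$ is the length of her trip to $y$ under $s^*$ after leaving $p^*$. We have $\ell\le c_a$ and $\ell\le\lambda^*+\psi_j$. Hence $\lambda\le e_p+c_a$, and also
\[
\lambda\le e_p+e_q+\lambda^*+\psi_j-\psi_{m+1}\le e_p+e_q+\sum_{t\in I}w_{a,t}.
\]
This proves Eq.~\eqref{eq:run}.

\textbf{Part (a).} A parent of a run is adjacent to it and was fixed at a strictly earlier turn. Thus a parent on the left of $I$ can have a parent only on its own left, and similarly on the right. This gives the stated order, and the owners on each side are distinct. If one agent owned an ancestor on each side, her span would contain $I$, so $I$ would not have remained free after her turn.

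\textbf{Part (b).} We use induction on the turn. Bound $e_j$ once by the path through $p,p^*$ and once by the path through $q,q^*$. Adding the two bounds and using Eq.~\eqref{eq:run} gives
\[
2e_j+\tau_j(s_j)\le\lambda+\lambda^*+e_p+e_q\le2\bigl(e_p+e_q+w(I)\bigr).
\]
If $p$ is a bridge of a parent $I'$, then $e_p\le w(\Anc(I'))$ by induction, and otherwise $e_p=0$. The same holds for $q$. By (a), the two sets of ancestors are disjoint and do not contain $I$. The claim follows.

\textbf{Part (c).} Call a side of a run \emph{open} if the end on that side is not a bridge. The \emph{error} of an open side is $e_j$, where $j$ is the outermost river of the run on that side. Let $\mu(I)$ be $\lambda$ minus the links on the open sides of $I$. The error of an open side is at most the omitted link plus the corresponding link of $\lambda^*$. Therefore,
\begin{equation}\label{eq:open}
\mu(I)+(\text{sum of the errors of the open sides of }I)\le\lambda+\lambda^*\le e_p+e_q+2w(I).
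\end{equation}
If an end of $I$ is a bridge of a parent $I'$, then the side of $I'$ facing $I$ is open, because $I$ was still free when $I'$ was fixed. We say that $I$ \emph{uses} this side. Each open side is used at most once, and $\mathcal R_i$ is closed under taking parents. When we sum Eq.~\eqref{eq:open} over $\mathcal R_i$, the terms $e_p,e_q$ therefore cancel against the used sides. It follows that $\sum_{I\in\mathcal R_i}\mu(I)$, plus the errors of the open sides in $\mathcal R_i$ not used within $\mathcal R_i$, is at most $2w(\mathcal R_i)$.

Now consider a trip of agent $i$ that crosses a river. Each of its traversal costs is counted in some $\mu(I)$ with $I\in\mathcal R_i$. So is each link between two bridges, unless it joins two runs whose facing sides are both open. Those two sides are unused, and the link exceeds its length under $s^*$ by at most their errors. By (b), the first and last links exceed their lengths under $s^*$ by at most $w(\mathcal R_i)$ each. Hence the trip has length at most $c_i+4w(\mathcal R_i)$.
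\qed
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:ub}.}
\begin{proof}
We begin with strategyproofness, for a fixed order. An agent cannot affect the bridges fixed before her turn. If river $j$ in her span is already fixed, the sites beyond it affect her cost only through her longest remaining trip from $s_j$, and her cost is nondecreasing in that quantity. Thus, by backward induction, processing her runs from the farthest to the nearest minimizes her longest trip on each side. The two sides involve disjoint sets of rivers. A truthful report therefore gives her the least cost among all completions of the earlier bridges, and later turns do not change any bridge in her span.

For the approximation ratio, apply Lemma~\ref{lem:runs} with a placement $s^*$ of minimum social cost, so that $\sum_ac_a=\OPT_{\SC}$.

\textbf{The bound $2r+1$.} Let $U_j$ be the set of agents whose span contains $j$. If $U_j\ne\emptyset$, let $I_j$ be the run containing $j$. The triangle inequality and Lemma~\ref{lem:runs}(b) give
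\[
\SC(s)\le\OPT_{\SC}+\sum_{j:\,U_j\ne\emptyset}2|U_j|\,w(\Anc(I_j)).
\]
The owner of $I_j$ is the first agent of $U_j$. By Lemma~\ref{lem:runs}(a), an agent $a$ owns at most one run of $\Anc(I_j)$, and she owns one only if she is first in $U_j\cup\{a\}$. This event has probability at most $1/|U_j|$, and the run has weight at most $c_a$. Hence $\Ex[w(\Anc(I_j))]\le\OPT_{\SC}/|U_j|$, and $\Ex[\SC(s)]\le(2r+1)\OPT_{\SC}$.

\textbf{The bound $1+64H_n$.} Fix an agent $a$ and a river $j$. For an agent $i$ with nonempty span, let $J_i$ be the interval from $j$ to the nearest river of that span. Suppose that $a$ owns a run that contains $j$ and belongs to $\mathcal R_i$. By Lemma~\ref{lem:runs}(a), all of $J_i$ was free just before the turn of $a$. Thus no agent whose span meets $J_i$ precedes $a$.

Sort the agents whose span contains a river numbered at least $j$ by increasing length of $J_i$. For the $t$-th of them, at least $t$ spans meet $J_i$, so the event above has probability at most $1/t$. The same argument applies to the agents whose span lies entirely below $j$. Consequently,
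\[
\sum_i\Ex[w(\mathcal R_i)]\le2H_n\sum_{a,j}w_{a,j}\le16H_n\OPT_{\SC}.
\]
Lemma~\ref{lem:runs}(c) now gives the bound.
\qed
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:three}.}
\begin{proof}
We use Hylland's theorem~\cite{Hylland} in the form of~\cite[Theorem~1]{DPS}. Suppose that at least two agents may have arbitrary von Neumann--Morgenstern utilities with a unique best alternative, on a finite set of at least three alternatives. Suppose that a rule mapping utility profiles to lotteries is strategyproof, and selects an alternative with probability $1$ whenever it is best for everyone. Then the rule draws an agent from a fixed distribution and selects her best alternative.

Let $\sigma_1,\sigma_2,\sigma_3$ be the sites and $O$ their circumcenter. The trip between $O$ in $L_{j-1}$ and $z$ in $L_j$ costs a constant plus $d(z,s_j)$. The map
\[
z\mapsto\bigl(d(z,\sigma_1)-d(z,\sigma_3),\ d(z,\sigma_2)-d(z,\sigma_3)\bigr)
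\]
vanishes at $O$. Its Jacobian there is invertible, since three distinct points of the unit circle are not collinear. Its image thus contains a neighborhood of $0$. Hence, up to a positive affine transformation, every utility on $\Sigma_j$ is the negative cost of a type with span $\{j\}$.

Choose one such type for each utility, including the two types in (a) among the representatives. The distribution of $s_j$ then defines a strategyproof rule for the agents of $E$. If all of them pin the same site, it is chosen by Lemma~\ref{lem:basic}(b). By strategyproofness, it remains chosen as they switch, one at a time, to types with the same unique best site. Hylland's theorem therefore applies, and anonymity makes the distribution over $E$ uniform. This proves (a).

For (b), part (a) shows that the value $|S|/|E|$ is attained. Give $E\setminus S$ a true type with utilities $0$ at $\sigma$, and $1$ and $1-\zeta$ at the other two sites, where $0<\zeta<1$. Its truthful expected utility is $1-|S|/|E|$. By Lemma~\ref{lem:basic}(a), every joint report satisfies $(1-\zeta)\Pr[s_j\ne\sigma]\le1-|S|/|E|$. Let $\zeta\to0$.
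\qed
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:pencil}.}
\begin{proof}
A block has at least $r$ members, so it can pin a site on every river of $J$. Lemma~\ref{lem:basic} therefore has two consequences.
\begin{itemize}
\item \emph{Forcing.} If one of $S,\bar S$ pins a site of a river in $J$, the other can force any placement of $J$ that contains this site.
\item \emph{Unanimity.} The set $E$ can force any placement of $J$. Hence, if all its members report one type with span $J$, the outcome is optimal for that type with probability $1$.
\end{itemize}
For $a,b\in[0,\eta]$, let $p(a,b)=\Ex[\chi]$ and $t(a,b)=\Ex[T]$ when $S$ reports $\theta_a$ and $\bar S$ reports $\theta_{-b}$.

\textbf{Step 1.} We show that $t=0$ and that $p$ is constant on $(0,\eta)^2$.

By Lemma~\ref{lem:basic}(a), the choice $a'=a$ maximizes $ap(a',b)-t(a',b)$, and the choice $b'=b$ minimizes $bp(a,b')+t(a,b')$. In particular, $p$ is nondecreasing in $a$ and nonincreasing in $b$, so it is a bounded Lebesgue measurable function.

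For $a,b>0$, the unique optimum of $\theta_a$ is $s^+$ and that of $\theta_{-b}$ is $s^-$. Either block can copy the report of the other. By unanimity, $t\le ap$ whenever $b>0$, and $t+bp\le b$ whenever $a>0$. Thus $t(0,b)=t(a,0)=0$ and $0\le t(a,b)\le b$ for $a,b>0$. The envelope formulas for the two optimization problems now read
\begin{equation}\label{eq:env}
ap(a,b)-t(a,b)=\int_0^ap(u,b)\,du,\qquad bp(a,b)+t(a,b)=\int_0^bp(a,u)\,du.
\end{equation}
Add these identities and apply $\partial_a\partial_b$ in the sense of distributions on $(0,\eta)^2$. We obtain
\[
(a+b)\,\partial_a\partial_bp+\partial_ap+\partial_bp=\partial_bp+\partial_ap.
\]
Hence $\partial_a\partial_bp=0$, so $p(a,b)=g_1(a)+g_2(b)$ almost everywhere, for bounded measurable $g_1,g_2$.

By the first identity in Eq.~\eqref{eq:env}, $t(a,b)=ag_1(a)-\int_0^ag_1$ almost everywhere. This expression does not depend on $b$, and $0\le t\le b$. Thus $t=0$ almost everywhere. Eq.~\eqref{eq:env} then gives $ag_1(a)=\int_0^ag_1$ and $bg_2(b)=\int_0^bg_2$ almost everywhere. So the averages $a^{-1}\int_0^ag_1$ and $b^{-1}\int_0^bg_2$ have derivative zero, and $p$ equals a constant $p^*$ almost everywhere. By monotonicity, $p=p^*$ on all of $(0,\eta)^2$, and Eq.~\eqref{eq:env} gives $t=0$ there.

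\textbf{Step 2.} We prove (a). Take $l$ with $s_l^+\ne s_l^-$. Suppose that $S$ pins $s_l^+$ while $\bar S$ reports $\theta_{-b}$, where $0<b<\eta$. Since $\bar S$ can force $s^+$, we have $\Ex[T]+b\Ex[\chi]\le b$, and so $\Ex[T]\le b$. There are finitely many placements, so the outcome on $J$ lies in $\{s^+,s^-\}$ with probability $1-O(b)$. By the definition of power, $\Ex[\chi]\ge\pi(S,s_l^+)-O(b)$.

A block $S$ with true type $\theta_a$, where $0<a<\eta$, does not gain from this pin. Hence
\[
ap^*\ge a\bigl(\pi(S,s_l^+)-O(b)\bigr)-b.
\]
Letting $b\to0$ gives $p^*\ge\pi(S,s_l^+)$. Exchanging the roles of the two blocks gives $1-p^*\ge\pi(\bar S,s_l^-)$. By Eq.~\eqref{eq:comp}, both inequalities are equalities. Since $l=j$ is allowed, $p^*=\pi(S,\sigma)$, and (a) follows.

\textbf{Step 3.} We prove (b). Let $S$ report $\theta_a$. By Lemma~\ref{lem:basic}(a), the block $\bar S$ minimizes $\Pr[s_j=\sigma]$ by pinning the other site of river $j$. Let $p'=\Ex[\chi]$ and $t'=\Ex[T]$ at this profile. Since $S$ can force $s^-$, we have $t'\le ap'$. A block $\bar S$ with true type $\theta_{-b}$ does not gain from the pin, so
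\[
bp^*\le bp'+t'\le(a+b)p'.
\]
Letting $b\to\eta$ gives (b).
\qed
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:power}.}
\begin{proof}
For $j<k$ and $|u|,|v|\le2\alpha$, let $\langle j;u,v\rangle$ be the trip with endpoints $A_j+\beta+u/2$ in $L_{j-1}$ and $B_{j+1}-\alpha-v/2$ in $L_{j+1}$. We use it only when $u=\pm\alpha$ or $v=-\alpha$, so that one endpoint is a facility. The endpoints lie in $[A_j,B_j]$ and $[A_{j+1},B_{j+1}]$, respectively. Write $AB$ for $(s_j,s_{j+1})=(A_j,B_{j+1})$, and so on. After subtracting the cost at $AB$, the costs are
\begin{equation}\label{eq:two}
AA:\ -v,\qquad AB:\ 0,\qquad BB:\ -u,\qquad BA:\ 2(B_{j+1}-A_j)-u-v.
\end{equation}
Here $2(B_{j+1}-A_j)>1$. In the plane network, a trip through $Z$ has length at least $20$, so it is worse than all four.

\textbf{Part (a).} By Eq.~\eqref{eq:two}, the types $\langle j;\alpha,\alpha+v\rangle$ with $|v|\le\alpha$ form a pencil with $s^+=AA$, $s^-=BB$, and $\sigma=A_{j+1}$. For $S\ne E$, Lemma~\ref{lem:pencil}(a) gives $\pi(S,A_j)=\pi(S,A_{j+1})$. The claim for $B$ follows from Eq.~\eqref{eq:comp}. For $S=E$, all powers equal $1$ by Lemma~\ref{lem:basic}(b).

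\textbf{Part (b).} On rivers $1$ and $2$, let $o_1=AB$, $o_2=AA$, and $o_3=BB$, with indices taken modulo $3$. For small $a>0$, define
\[
\varphi_1=\langle1;-\alpha,-a\rangle,\qquad
\varphi_2=\langle1;\alpha,\alpha+a\rangle,\qquad
\varphi_3=\langle1;a,-\alpha\rangle.
\]
The \emph{regret} of a type is its cost minus its minimum cost. By Eq.~\eqref{eq:two}, the regret of $\varphi_i$ is $0$ at $o_i$, $a$ at $o_{i+1}$, between $\alpha$ and $\alpha+a$ at $o_{i+2}$, and at least $\alpha$ at $BA$. As $a$ ranges over $[-\alpha,\alpha]$, the type $\varphi_i$ traces a pencil with $s^+=o_i$ and $s^-=o_{i+1}$. The distinguished sites of these pencils are $\sigma_1=B_2$, $\sigma_2=A_2$, and $\sigma_3=B_1$.

Let $S_3=E\setminus(S_1\cup S_2)$. In the \emph{cyclic profile}, $S_i$ reports $\varphi_i$ for each $i$. Below, $o(1)$ refers to $a\to0$.

Fix $i$, and let $S_i$ report $\varphi_{i+1}$ instead. Then $G=S_i\cup S_{i+1}$ reports $\varphi_{i+1}$ and $S_{i+2}$ reports $\varphi_{i+2}$. By copying $\varphi_{i+2}$, the block $G$ would obtain $o_{i+2}$, with regret $a$. Hence the outcome lies in $\{o_{i+1},o_{i+2}\}$ with probability at least $1-a/\alpha$. By Lemma~\ref{lem:pencil}(b), it is $o_{i+1}$ with probability at least $\pi(G,\sigma_{i+1})-o(1)$. If $S_{i+2}$ is empty, both conclusions follow from unanimity instead. The expected regret of $\varphi_i$ at this profile is thus at most
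\[
\alpha\bigl(1-\pi(G,\sigma_{i+1})\bigr)+o(1).
\]
The same bound holds at the cyclic profile, by Lemma~\ref{lem:basic}(a) if $S_i\ne\emptyset$, and because the two profiles coincide otherwise. Therefore, at the cyclic profile,
\[
\Pr[o_{i+2}\text{ or }BA]\le1-\pi(S_i\cup S_{i+1},\sigma_{i+1})+o(1).
\]
These three events cover all outcomes. Summing over $i$, using (a) and Eq.~\eqref{eq:comp}, and letting $a\to0$, we obtain
\[
1\le\bigl(1-\pi_A(S_1\cup S_2)\bigr)+\pi_A(S_1)+\pi_A(S_2).
\]
This is the claimed inequality.
\qed
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lb}.}
\begin{proof}
Consider a strategyproof mechanism with ratio $\gamma$. We may assume $\gamma\le2r+1$. Relabeling the agents by a uniformly random permutation preserves strategyproofness and does not increase the ratio, so we may also assume anonymity. Let $K=\{1,\ldots,r\}$ for the plane network and $K=\{2,\ldots,r\}$ for the line network.

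For $1\le k\le r$ and $|v|\le2\alpha$, let $\theta_v^k$ be the trip with endpoints $A_1$ in $L_0$ and $B_k-\alpha-v/2$ in $L_k$. Let $M\ge2$ be an integer. The instance consists of the following agents:
\begin{itemize}
\item a set $D$ of $r$ agents of type $\theta=\theta^r_{2\delta\alpha}$, whose endpoints are $A_1$ and $B_{r+1}$;
\item for each $1\le j\le r$, a set $N_j$ of $rM^j$ agents who pin $B_j$;
\item any number of idle agents.
\end{itemize}
Fix $k\in K$, and let $\theta'=\theta^k_{\delta\alpha}$. We write $\Pr$ and $\Ex$ for the truthful profile, and $\Pr'$ and $\Ex'$ for the profile in which $D$ reports $\theta'$ instead. Let $E=D\cup N_1\cup\cdots\cup N_k$. Then $m=|E|/r$ satisfies $m\le M^k/(1-1/M)$.

\textbf{Step 1.} We show that
\begin{equation}\label{eq:single}
{\Pr}'[s_k=A_k]\ge\frac{2}{(2+\delta)m}.
\end{equation}
If $k=1$, we are in the plane network, and $A_1$ is the unique best site for $\theta'$. So Lemma~\ref{lem:three}(a) applies.

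Suppose $k\ge2$. We first note that $\pi_A(D)\ge1/m$. In the plane network, this follows from Lemmas~\ref{lem:three}(b) and~\ref{lem:power}(a). In the line network, partition $E$ into $m$ blocks of size $r$. Lemma~\ref{lem:power}(b) and anonymity give $1=\pi_A(E)\le m\,\pi_A(D)$.

We next check that $(\theta_v^k)_{|v|\le2\alpha}$ is a pencil with $\sigma=A_k$. The variable endpoint lies in $[A_k,B_k]$, so the cost of $\theta_v^k$ equals that of $\theta_0^k$ plus $v/2-v\ind[s_k=A_k]$. On the line, the length of a trip of $\theta_0^k$ is the distance between its endpoints plus twice its total movement in the negative direction. That movement is
\begin{itemize}
\item $(k-1)\alpha$ if all $k$ sites are of the form $A_j$;
\item $t\alpha+(k-1-t)\beta$ if the sites are $A_1,\ldots,A_t,B_{t+1},\ldots,B_k$ with $1\le t<k$;
\item $(k-1)\beta+\alpha$ if all $k$ sites are of the form $B_j$;
\item at least $9/10$ if some $B_j$ is followed by $A_{j+1}$.
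\end{itemize}
A trip through $Z$ has length at least $20$ and is not optimal. Since $\beta>\alpha$ and $(k-1)\alpha<1/10$, the only optimal placements are $s^+=(A_1,\ldots,A_k)$ and $s^-=(A_1,\ldots,A_{k-1},B_k)$. Lemma~\ref{lem:pencil}(b), with $\eta=2\alpha$ and $a=\delta\alpha$, now gives Eq.~\eqref{eq:single}.

\textbf{Step 2.} We transfer this bound to the truthful profile. Apply Lemma~\ref{lem:basic}(a) to $D$, once with true type $\theta$ and once with true type $\theta'$. Adding the two inequalities gives
\begin{equation}\label{eq:mon}
\Ex[C_\theta-C_{\theta'}]\le\Ex'[C_\theta-C_{\theta'}].
\end{equation}
The two trips agree up to $s_k$. The trip of $\theta'$ then ends at $B_{k+1}+\delta\alpha/2$. If $s_l=B_l$ for all $l>k$, the rest of the trip of $\theta$ has length $d(s_k,B_{k+1})+(r-k)\beta$. By the triangle inequality, we can therefore write
\[
C_\theta(s)-C_{\theta'}(s)=\mathrm{const}-\delta\alpha\,\xi(s_k)+e(s),\qquad |e(s)|\le2\sum_{l>k}d(s_l,B_l),
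\]
where $\xi(A_k)=1$, $\xi(B_k)=0$, and $0\le\xi(Z)\le1$.

In both profiles, the placement $(B_1,\ldots,B_r)$ has social cost at most $r(1+2r\alpha)\le2r$. For each $l>k$, at least $rM^{k+1}$ agents pay $2d(s_l,B_l)$. The approximation guarantee thus bounds both $\Ex|e|$ and $\Ex'|e|$ by $2\gamma/M^{k+1}$. By Eq.~\eqref{eq:mon},
\[
\Pr[s_k\ne B_k]\ge\Ex[\xi]\ge\Ex'[\xi]-\frac{4\gamma}{\delta\alpha M^{k+1}}.
\]
Together with Eq.~\eqref{eq:single}, this gives $M^k\Pr[s_k\ne B_k]\ge\kappa$ for every $k\in K$, where
\[
\kappa=\frac{2}{2+\delta}\Bigl(1-\frac1M\Bigr)-\frac{4(2r+1)}{\delta\alpha M}.
\]

\textbf{Step 3.} Let $c=1-2(r+1)\alpha$. Every agent in $D$ pays at least $B_{r+1}-A_1\ge c$. If $s_k\ne B_k$, every agent in $N_k$ pays at least $2c$. Hence $\Ex[\SC(s)]\ge rc(1+2|K|\kappa)$, and
\begin{equation}\label{eq:final}
\gamma\ge\frac{1-2(r+1)\alpha}{1+2r\alpha}\,\bigl(1+2|K|\kappa\bigr).
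\end{equation}
Choose $\alpha$ and $\delta$ small, and then $M$ large. The right-hand side becomes arbitrarily close to $1+2|K|$. This proves (a) and (b).

For (c), use the line network with $\delta=1$, $\alpha=1/(10(r+1))$, and $M=1000(r+1)^2$. Then $\kappa\ge1/2$, and Eq.~\eqref{eq:final} gives $\gamma\ge2r/3$. The instance needs at most $2rM^r=r^{O(r)}$ agents, so we can take $r=\Omega(\log n/\log\log n)$.
\qed
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:det}.}
\begin{proof}
Strategyproofness was shown for every fixed order in the proof of Theorem~\ref{thm:ub}. For a placement $s^*$ of minimum social cost, $w(\mathcal R_i)\le\sum_{a,j}w_{a,j}\le8\OPT_{\SC}$. Summing Lemma~\ref{lem:runs}(c) over the agents gives the upper bound.

For the lower bound, we may assume that $m=\lfloor n/r\rfloor\ge2$ and that the ratio is finite. Take $k=r$ and a set $E$ of $rm$ agents, and let the other agents be idle. Partition $E$ into $m$ blocks of size $r$. Lemma~\ref{lem:power}(b) does not require anonymity, and $\pi_A(E)=1$, so one of these blocks $S$ has $\pi_A(S)>0$. For a deterministic mechanism, this means $\pi_A(S)=1$. If $S$ pins $A_1$ and $\bar S$ pins $B_1$, the mechanism chooses $A_1$. Its social cost is then $m-1$ times that of choosing $B_1$.
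\qed
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:mclb}.}
\begin{proof}
Let every river have the same three sites $A,B,Z$, which now form an equilateral triangle with side $1$. Every region has facilities at these points and at their center. As before, we may assume that the mechanism is anonymous and has a finite ratio.

For each river $j$, a set $N_j$ of $M$ agents pins $A$ if $j$ is odd and $B$ if $j$ is even. One more agent $i_0$ travels from $Z$ in $L_0$ to $Z$ in $L_r$, and any remaining agents are idle. Building every bridge at $Z$ shows that $\OPT_{\MC}\le2$.

Apply Lemma~\ref{lem:three}(b) to river $j$, with $S=N_j$ and $E=N_j\cup\{i_0\}$. The site pinned by $N_j$ is chosen with probability at least $M/(M+1)$. Thus all pinned sites are chosen with probability at least $1-r/(M+1)$, and in that case $i_0$ pays $r+1$. The ratio is at least $\frac{r+1}{2}\bigl(1-\frac{r}{M+1}\bigr)$, which exceeds $(r+1)/2-\varepsilon$ for large $M$.
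\qed
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:mcub}.}
\begin{proof}
Strategyproofness is part of Theorem~\ref{thm:det}. Apply Lemma~\ref{lem:runs} with a placement $s^*$ of minimum maximum cost. There are at most $r$ runs, and each has weight at most $\OPT_{\MC}$. By Lemma~\ref{lem:runs}(c), every agent pays at most $(4r+1)\OPT_{\MC}$.
\qed
\end{proof}

\end{document}
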